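# Network Heterogeneity on a Given Graph: Minimax Rates from Cut Ranks and Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which features of an observed network make network heterogeneity hard to estimate. For the multi-layer mean-aggregation model with independent covariates and Gaussian errors, we determine the minimax risk up to constants on every undirected graph whose adjacent nodes have comparable degrees. The graph enters through its degrees and through a minimum cut whose capacities are ranks of adjacency submatrices. Sparse networks with identical degrees can therefore have different convergence exponents. Additional links can first slow estimation and then accelerate it. For a nearly regular network with $n$ nodes, $d$ covariates and smoothness $\beta$, the risk is of the same order as without a network precisely when the degree is at least of order $n^{2/(2\beta+d)}$. One penalized message-passing estimator attains all these rates.

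**Keywords:** Graph neural networks, minimax risk, social networks, max-flow min-cut.

**JEL Classification:** C13, C14, C45

## 1 Introduction

Two communities can have the same number of households and the same number of ties per household, yet be wired very differently. In one, a household's friends all know the same people. In the other, each friend leads to a new circle. When decisions depend on friends and on friends of friends, it is natural to ask in which community a researcher can learn more about behavior.

Wang, Gu and Otsu (2024) provide a framework for this question. They define network heterogeneity by repeatedly applying unknown smooth functions to a node's embedding and the average embedding of its neighbors, and they estimate it with a graph neural network (GNN). Their error bound sees the network through the maximum degree and a coloring of the dependency graph, and it increases polynomially with the degree. It does not reveal how the difficulty of the problem itself varies across networks.

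Related work leaves this question open. Leung and Loupos (2024) use GNNs to adjust for network confounding. Chen, Donnat, Klopp and Schmidt-Hieber (2026) study linear propagation followed by a nonlinear readout, with a risk bound that grows with the receptive field. Ghasemi and Pishro-Nik (2026) give lower bounds for ReLU GNNs, both in the worst case and under a spectral-homophily condition. For independent observations, compositional models are analyzed by Schmidt-Hieber (2020) and Kohler and Langer (2021). The closest study in that literature is Nagler and Langer (2026), whose rates, up to logarithms, depend on assumed bounds on the intrinsic dimension of each layer's input. On a network these dimensions must be derived from the graph, and they turn out to depend on the resolution.

Our main contribution is a formula for the minimax risk on a given graph, with matching bounds and no logarithmic factors. To our knowledge, no such characterization was available for this model. It rests on two observations.

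First, a GNN layer broadcasts one message from each node and delivers a superposition of messages to each neighbor, as a wireless relay network does. The dimension of a layer's input is accordingly a minimum cut of the kind found by Avestimehr, Diggavi and Tse (2011); see also Goemans, Iwata and Zenklusen (2012). The linear max-flow min-cut identity belongs to that literature, and our contribution is to show that it determines a statistical rate. Loukas (2020) earlier used edge cuts to limit the expressive power of GNNs.

Second, an average over $c$ neighbors fluctuates on the scale $c^{-1/2}$. Concentration of this kind is familiar (e.g., Adam-Day et al., 2024). We determine its exact effect on the risk, however strongly the neighborhoods overlap.

Section 2 introduces the model, the cuts and the estimator. Section 3 states the main theorem, Section 4 develops its consequences, and Section 5 concludes. The appendix contains the proofs.

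We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$. For vectors, $|\cdot|$ is the maximum norm, which is used for all distances, and $\|\cdot\|$ is the Euclidean norm. The submatrix of $\mathbf A$ with rows $T$ and columns $S$ is $\mathbf A[T,S]$, and an empty matrix has rank zero. Constants, including those in $\lesssim$ and $\asymp$, may depend on the fixed quantities in Assumption I. Unless stated otherwise, they do not depend on $n$, the graph or the unknown functions.

## 2 Graph neural networks

### 2.1 Network heterogeneity

Let $G$ be a fixed simple undirected graph on $[n]$ with adjacency matrix $\mathbf D$. Node $i$ has neighbors $\mathcal N(i)$ and degree $c_i$, and $B_r(i)$ is the set of nodes within $r$ hops of $i$. Let $\mathbf P$ have entries $P_{ij}=1/c_i$ for $j\in\mathcal N(i)$ and zero otherwise.

Fix dimensions $d_0=d,d_1,\dots,d_{L-1}$ and $d_L=1$. Starting from the covariates $\mathbf h_i^{(0)}=\mathbf x_i$, define for $l\in[L]$

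$$
\bar{\mathbf h}_i^{(l-1)}=\sum_jP_{ij}\mathbf h_j^{(l-1)},\qquad
\mathbf u_i^{(l)}=\big(\mathbf h_i^{(l-1)},\bar{\mathbf h}_i^{(l-1)}\big),\qquad
\mathbf h_i^{(l)}=\mathbf f^{(l)}\big(\mathbf u_i^{(l)}\big).\tag{2.1}
$$

Following Wang, Gu and Otsu (2024), the network heterogeneity of node $i$ is $z_i(\mathbf f)=h_i^{(L)}$. We write $\mathbf z(\mathbf f)$ for the vector of these $n$ values.

### 2.2 Cut dimension

The input $\mathbf u_i^{(l)}$ has $2d_{l-1}$ coordinates, but they need not vary freely. For sets of nodes $T$ and $S$, put

$$
\mathbf M[T,S]=\begin{pmatrix}\mathbf I[T,S]\\ \mathbf P[T,S]\end{pmatrix},\qquad
\operatorname{cr}(T,S)=\operatorname{rank}\mathbf M[T,S^c]=|T\setminus S|+\operatorname{rank}\mathbf D[T,(T\cup S)^c].
$$

The last equality follows by using the identity rows to clear the columns $T\setminus S$.

**Definition 1.** [Cut dimension] A cut for node $i$ at layer $l$ is a sequence $T=(T_0,\dots,T_l)$ of subsets of $[n]$ with $T_0=\emptyset$ and $T_l=\{i\}$. Its value and the cut dimension are

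$$
\operatorname{val}(T)=\sum_{k=1}^ld_{k-1}\operatorname{cr}(T_k,T_{k-1}),\qquad \kappa_{i,l}=\min_T\operatorname{val}(T).
$$

Imagine an observer who wants $\mathbf u_i^{(l)}$ and performs the layer-$k$ updates of the nodes in $T_k$ herself. Then $\operatorname{val}(T)$ counts the real numbers she must receive from everyone else. Two further quantities depend only on the layer dimensions:

$$
a_l=\min_{0\le m<l}d_m,\qquad \bar\kappa_l=\min_{0\le m<l}\Big(d_m+\sum_{k=m}^{l-1}d_k\Big).
$$

Lemma 6 shows that $a_l\le\kappa_{i,l}\le\bar\kappa_l$. The proof of Lemma 5 shows that $\kappa_{i,l}$ can be computed as the rank of one random matrix, without enumerating cuts.

### 2.3 GNN estimator

We use piecewise polynomial updates. A *tree* for layer $l$ is a finite collection of dyadic subcubes of $[-1,1]^{2d_{l-1}}$ that contains the whole cube and the parent of every other member. Boundaries are assigned so that the cubes of each size form a partition. A cube $Q$ has center $\mathbf u_Q$ and side $s_Q$. Given a tree $\mathcal T_l$, set

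$$
\mathbf g^{(l)}(\mathbf u)=\operatorname{clip}\Big[\sum_{Q\in\mathcal T_l:\,\mathbf u\in Q}s_Q^\beta\sum_{\alpha}\mathbf k_{Q,\alpha}\Big(\frac{\mathbf u-\mathbf u_Q}{s_Q}\Big)^\alpha\Big].\tag{2.2}
$$

Here $\alpha$ ranges over multi-indices of order less than $\beta$, and clip truncates each coordinate to $[-1,1]$. The coefficients $\mathbf k_{Q,\alpha}$ lie in $\{-K,\dots,K\}^{d_l}$, where $K$ is the constant in Lemma 7.

Let $|\mathbf g|$ be the total number of cubes in the $L$ trees. Each cube needs boundedly many bits to record its children and coefficients. We can therefore fix a constant $\Lambda$ with $\sum_{\mathbf g}e^{-\Lambda|\mathbf g|}\le1$. The estimator is $\mathbf z(\hat{\mathbf g})$, where

$$
\hat{\mathbf g}\in\arg\min_{\mathbf g}\ \sum_{i=1}^n\big(y_i-z_i(\mathbf g)\big)^2+4\Lambda|\mathbf g|,\tag{2.3}
$$

with ties broken in a fixed order. Its tuning does not depend on the graph.

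## 3 Theoretical property

Let $r$ be the largest integer less than $\beta$. The $\beta$-Hölder norm is the sum of the sup norms of all derivatives of order at most $r$ and the $(\beta-r)$-Hölder constants of those of order $r$.

### 3.1 Assumption I

1. The quantities $L,d_0,\dots,d_{L-1}$, $\beta\ge1$ and $\eta>0$ are fixed. Each component of $\mathbf f^{(l)}$ maps $[-1,1]^{2d_{l-1}}$ into $[-1,1]$ and has $\beta$-Hölder norm at most $\eta$. We denote this class by $\mathcal F$.
2. The $\mathbf x_i$ are i.i.d. with a fixed density on $[-1,1]^d$ that is bounded above and away from zero.
3. The outcomes are $y_i=z_i(\mathbf f)+\epsilon_i$, where the $\epsilon_i$ are i.i.d. $N(0,1)$ and independent of the covariates.
4. For a fixed $\lambda\ge1$, we have $c_i\le\lambda c_j$ whenever $i$ and $j$ are adjacent.

For integer $\beta$, Assumption I 1 is the smoothness condition of Wang, Gu and Otsu (2024), up to normalization. Assumptions I 2 and I 3 are stronger than their sampling conditions and serve to isolate the effect of the graph. The pairs $(y_i,\mathbf u_i^{(l)})$ remain dependent through shared neighbors.

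Assumption I 4 covers all graphs of bounded degree and all regular graphs. It also covers unions of nearly regular villages whose degrees differ arbitrarily across villages.

### 3.2 Rate of convergence

We study the minimax risk in the empirical $L_2$ norm,

$$
R(G)=\inf_{\hat{\mathbf z}}\sup_{\mathbf f\in\mathcal F}\ \mathbb E\Big[\frac1n\sum_{i=1}^n\big(\hat z_i-z_i(\mathbf f)\big)^2\Big],
$$

where the infimum is over all estimators. For an integer $t\ge1$ and $c\in\{1,2,4,\dots\}$, let $n_{l,t,c}$ be the number of nodes with $\kappa_{i,l}=t$ and $c\le c_i\vee1<2c$.

**Theorem 2.** *Under Assumption I,*

$$
R(G)\asymp n^{-\frac{2\beta}{2\beta+d}}+\frac1n\sum_{l=1}^L\ \sum_{t=a_l}^{\bar\kappa_l}\ \sum_{c\in\{1,2,4,\dots\}}\left(\frac{(n_{l,t,c})^{t}}{c^{\,\beta(t-a_l)}}\right)^{\frac1{2\beta+t}}.\tag{3.1}
$$

*The estimator (2.3) attains this rate uniformly over $\mathcal F$.*

The first term is the rate of Stone (1982) for regression on own covariates. In the second, a node's layer input varies in $t$ directions. Of these, $a_l$ have length of order one and $t-a_l$ have length of order $c^{-1/2}$. Additional links can create directions, but they also shorten them.

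**Remark** [Comparable degrees]: Assumption I 4 cannot simply be deleted. On a star with $L=1$, every leaf has degree one and cut dimension $2d$, so the right side of (3.1) is of order $n^{-2\beta/(2\beta+2d)}$. However, all leaves have the same neighbor average, so their inputs lie in a $d$-dimensional slice. Step 2 of the proof, which does not use Assumption I 4 when $L=1$, then gives $R(G)\lesssim n^{-2\beta/(2\beta+d)}$. $\square$

## 4 Implications

### 4.1 Sparse networks

**Corollary 3.** *Suppose Assumptions I 1–3 hold and $G$ consists of disjoint copies of a fixed village graph. Then*

$$
R(G)\asymp n^{-2\beta/(2\beta+\kappa)},\qquad \kappa=\max_{i,l}\kappa_{i,l}.
$$

*In any graph, a non-isolated node has $\kappa_{i,1}=2d$ and, if $L\ge2$,*

$$
\kappa_{i,2}=\min\{2d_1,\ 2d+d_1,\ d(1+c_i+r_i)\},\tag{4.1}
$$

*where $r_i$ is the rank of the adjacency submatrix between $\mathcal N(i)$ and the nodes at distance exactly two from $i$.*

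For example, take $L=2$ and $d_1\ge5d$. Every household has three neighbors in each of the following villages.

| Village | Nodes at distance two | $r_i$ | Order of $R(G)$ |
|---|---|---|---|
| Complete graph $K_4$ | 0 | 0 | $n^{-2\beta/(2\beta+4d)}$ |
| Complete bipartite graph $K_{3,3}$ | 2 | 1 | $n^{-2\beta/(2\beta+5d)}$ |
| Triangular prism | 2 | 2 | $n^{-2\beta/(2\beta+6d)}$ |
| Cube | 3 | 3 | $n^{-2\beta/(2\beta+7d)}$ |

The middle two villages have the same size, degrees, neighborhood sizes and dependency graph. No bound expressed in those quantities can be sharp for both. Such differences require a hidden embedding wider than the covariate vector, since otherwise $\kappa=2d$ for every village with an edge.

### 4.2 Dense networks

**Corollary 4.** *Suppose Assumption I holds and all degrees lie in $[c,\lambda c]$, where $c>\max_l\bar\kappa_l$. Then*

$$
R(G)\asymp n^{-\frac{2\beta}{2\beta+d}}+\max_{l\in[L]}\Big(n\,c^{(\bar\kappa_l-a_l)/2}\Big)^{-\frac{2\beta}{2\beta+\bar\kappa_l}}.\tag{4.2}
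$$

*Along a sequence of such graphs, $R(G)\asymp n^{-2\beta/(2\beta+d)}$ if and only if $c\gtrsim n^{2/(2\beta+d)}$.*

Thus the wiring ceases to matter above a constant degree: expanders and unions of cliques are equally difficult. The threshold $n^{2/(2\beta+d)}$ does not involve the depth or the hidden dimensions.

The risk need not be monotone in the degree. For disjoint cliques of size $c+1$, with $L=2$ and $d_1\ge2d$, equation (4.1) gives $\kappa=\min\{d(c+1),2d+d_1\}$. The rate worsens with $c$ until $c$ reaches $1+d_1/d$. As $c$ grows with $n$, it then improves all the way to Stone's rate.

### 4.3 First-stage rates for semiparametric inference

A standard requirement for inference on treatment effects is a first-stage squared error of order $o(n^{-1/2})$. In Corollary 3, $R(G)=o(n^{-1/2})$ if and only if $\beta>\kappa/2$. In Corollary 4 with $c\asymp n^\gamma$ and $0<\gamma\le1$, this holds if and only if

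$$
\beta>\frac d2\ \vee\ \max_l\frac{\bar\kappa_l}{2+2\gamma(\bar\kappa_l-a_l)}.
$$

For the dimensions $L=2$ and $d=d_1=4$ simulated by Wang, Gu and Otsu (2024), the condition is $\beta>\max\{2,\,4/(1+4\gamma)\}$. Their sufficient condition for sigmoid networks, obtained under more general dependence, requires $\beta>24$ and cannot hold when $\gamma\ge1/6$. This comparison concerns the first-stage rate only, and not the other conditions needed for inference.

## 5 Conclusion

Under Assumption I, cut ranks and degrees determine how accurately network heterogeneity can be estimated. The ranks count the directions in which neighborhoods differ, and the degrees measure how far they differ. The benefit of large degrees relies on independent covariates and need not survive homophily. Our estimator establishes statistical attainability, and we make no claim that it can be computed efficiently.

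# Appendix

## A Definitions and supporting lemmas

Let $N(s,U)$ be the least number of sets of diameter at most $s$ that cover $U$. Since $\beta\ge1$, the updates in $\mathcal F$ have a common Lipschitz constant. "Smooth" means infinitely differentiable.

We use the following *rescaling*. Given smooth maps $\tilde{\mathbf f}^{(k)}:\mathbb R^{2d_{k-1}}\to\mathbb R^{d_k}$, put $\nu_0=1$ and $\mathbf f^{(k)}(\mathbf u)=\nu_k\tilde{\mathbf f}^{(k)}(\mathbf u/\nu_{k-1})$. Choosing $\nu_1,\nu_2,\dots>0$ successively small enough ensures Assumption I 1. On every graph, the new layer-$k$ embeddings are $\nu_k$ times the old ones.

**Lemma 5.** [Max-flow min-cut] *Fix any graph, a node $i$ and a layer $l$. View $\mathbf u_i^{(l)}$ as a function of $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)\in[-1,1]^{nd}$.*

*(a) For every $\mathbf f\in\mathcal F$, its range $U$ satisfies $N(s,U)\le Cs^{-\kappa_{i,l}}$ for $0<s\le2$, where $C$ may depend on the graph.*

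*(b) The largest rank of its derivative, over smooth $\mathbf f\in\mathcal F$ and interior points $\mathbf x$, is $\kappa_{i,l}$.*

*Proof.* Take a minimum cut. Let $\mathbf Y_k$ be the result of applying $\mathbf M[T_k,T_{k-1}^c]$ coordinatewise to $(\mathbf h_v^{(k-1)})_{v\notin T_{k-1}}$. Then $\mathbf Y=(\mathbf Y_1,\dots,\mathbf Y_l)$ has entries in $[-1,1]$ and lies in a fixed subspace of dimension $\kappa_{i,l}$.

The vector $(\mathbf u_v^{(k)})_{v\in T_k}$ equals $\mathbf Y_k$ plus a linear function of $(\mathbf h_v^{(k-1)})_{v\in T_{k-1}}$. Induction on $k$ therefore gives

$$
|\mathbf u_i^{(l)}(\mathbf x)-\mathbf u_i^{(l)}(\mathbf x')|\le C|\mathbf Y(\mathbf x)-\mathbf Y(\mathbf x')|.
$$

This proves (a). It also shows that the derivative of $\mathbf u_i^{(l)}$ vanishes on the kernel of the derivative of $\mathbf Y$, so its rank is at most $\kappa_{i,l}$.

For the reverse inequality we adapt a matrix completion argument of Geelen (1999). Consider linear updates $\mathbf h_v^{(k)}=\mathbf F_{k,v}\mathbf u_v^{(k)}$, $k<l$, with a separate matrix at each node. Let $\mathbf J(\mathbf F)$ be the resulting map $\mathbf x\mapsto\mathbf u_i^{(l)}$.

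To each cut $T$ associate a linear system. Its unknowns are $\mathbf h_v^{(k)}$ for $0\le k<l$ and $v\notin T_k$. Set $\mathbf h_v^{(k)}=\mathbf 0$ for $v\in T_k$, form the inputs $\mathbf u_v^{(k)}$ as in (2.1), and impose

- (i) $\mathbf u_v^{(k)}=\mathbf 0$ for $k\in[l]$ and $v\in T_k$;
- (ii) $\mathbf h_v^{(k)}=\mathbf F_{k,v}\mathbf u_v^{(k)}$ for $k\in[l-1]$ and $v\notin T_k$.

Call its matrix $\mathbf W_T(\mathbf F)$. The rows (i) for different $k$ involve disjoint unknowns, so together they have rank $\operatorname{val}(T)$. If there are $m$ rows of kind (ii), there are $nd+m$ scalar unknowns.

Choose $\mathbf F$ so that each of the finitely many matrices $\mathbf W_T(\mathbf F)$ has its maximal rank. This excludes only the zero set of a nonzero polynomial. Let $\mathcal K$ be the space of trajectories $(\mathbf h^{(0)},\dots,\mathbf h^{(l-1)})$ of the linear network with $\mathbf u_i^{(l)}=\mathbf 0$. Then $\dim\mathcal K=nd-\operatorname{rank}\mathbf J(\mathbf F)$. Consider the cut

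$$
T_k=\{v:\mathbf u_v^{(k)}=\mathbf 0\text{ throughout }\mathcal K\},\qquad k\in[l-1].
$$

Every element of $\mathcal K$ vanishes on these sets and solves (i) and (ii). Conversely, every solution extended by zero belongs to $\mathcal K$. Hence $\mathcal K$ is the kernel of $\mathbf W_T(\mathbf F)$.

No row of kind (ii) lies in the span of the other rows. Indeed, suppose the row for coordinate $p$ of $\mathbf h_v^{(k)}$ did. Since $v\notin T_k$, some coordinate $u_{v,q}^{(k)}$ does not vanish on $\mathcal K$, so this linear form lies outside the row space. Changing entry $(p,q)$ of $\mathbf F_{k,v}$ adds a multiple of that form to the redundant row and alters no other row. This raises the rank, a contradiction.

It follows that $\operatorname{rank}\mathbf W_T(\mathbf F)=m+\operatorname{val}(T)$. Therefore $\operatorname{rank}\mathbf J(\mathbf F)=\operatorname{val}(T)\ge\kappa_{i,l}$.

It remains to realize $\mathbf F$ with updates shared by all nodes. Choose distinct interior points $\mathbf x_v$. Inductively the inputs $\mathbf u_v^{(k)}$ are distinct, so some smooth map takes distinct values at them and has derivative $\mathbf F_{k,v}$ at $\mathbf u_v^{(k)}$. By the chain rule, the derivative of $\mathbf u_i^{(l)}$ is $\mathbf J(\mathbf F)$. Rescaling preserves its rank. $\square$

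**Lemma 6.** [Saturation] *We have $a_l\le\kappa_{i,l}\le\bar\kappa_l$. If every node in $B_{l-1}(i)$ has degree greater than $\bar\kappa_l$, then $\kappa_{i,l}=\bar\kappa_l$.*

*Proof.* In any cut some $T_k\setminus T_{k-1}$ is nonempty, which gives the lower bound. For the upper bound, take $T_k=\emptyset$ for $k\le m$ and $T_k=\{i\}$ for $k>m$.

A minimum cut satisfies $|\bigcup_kT_k|\le\sum_k|T_k\setminus T_{k-1}|\le\bar\kappa_l$. Let $m<l$ be the largest index with $T_m\cap B_{l-m}(i)=\emptyset$. For each $k>m$, the set $T_k$ contains a node of $B_{l-k}(i)$. Under the degree condition this node has a neighbor outside $\bigcup_jT_j$, so $\operatorname{cr}(T_k,T_{k-1})\ge1$. For $k=m+1$ the node also lies outside $T_m$, so $\operatorname{cr}(T_{m+1},T_m)\ge2$. The value is thus at least $d_m+\sum_{k=m}^{l-1}d_k\ge\bar\kappa_l$. $\square$

The next lemma uses multiscale coding in the tradition of Kolmogorov and Tikhomirov (1959) and Cohen et al. (2001).

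**Lemma 7.** [Tree approximation] *There is a constant $K$ with the following property. For every $\mathbf f\in\mathcal F$ and every tree, the coefficients in (2.2) can be chosen so that $|\mathbf g^{(l)}(\mathbf u)-\mathbf f^{(l)}(\mathbf u)|\lesssim s_{Q(\mathbf u)}^\beta$, where $Q(\mathbf u)$ is the smallest cube of the tree containing $\mathbf u$.*

*Proof.* Consider one component $f$. Let $p_Q$ be the sum of the polynomials in (2.2) over $Q$ and its ancestors. Let $p_{Q'}$ be this sum for the parent of $Q$, taken as zero when $Q$ is the root. Let $t_Q$ be the Taylor polynomial of $f$ of degree $r$ at $\mathbf u_Q$.

Working down from the root, expand $t_Q-p_{Q'}$ in the basis $s_Q^\beta((\mathbf u-\mathbf u_Q)/s_Q)^\alpha$ and round its coefficients to the nearest integers. Then $|p_Q-t_Q|\lesssim s_Q^\beta$ on $Q$, and hence $|p_Q-f|\lesssim s_Q^\beta$ there. The constants do not depend on the size of the integers.

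Applying this bound to the parent gives $|t_Q-p_{Q'}|\lesssim s_Q^\beta$ on $Q$, which also holds at the root. By equivalence of norms on polynomials of fixed degree, the integers are bounded by a constant $K$. Clipping cannot increase the error. $\square$

**Lemma 8.** [Density of sums] *Let $\boldsymbol\Psi:\mathbb R^d\to\mathbb R^b$ be a fixed polynomial map whose components, together with $1$, are linearly independent. There is $N_0$ such that, for $N\ge N_0$ and any matrices $\mathbf U_v$ of determinant one, $\sum_{v=1}^N\mathbf U_v\boldsymbol\Psi(\mathbf x_v)$ has a density bounded by $CN^{-b/2}$.*

*Proof.* We use the following estimate (Carbery, Christ and Wright, 1999, Theorem 7.2). For a real polynomial $p=\sum_\alpha p_\alpha\mathbf x^\alpha$ of degree at most $D$,

$$
\Big|\int_{[0,1]^d}e^{\mathrm ip(\mathbf x)}\,d\mathbf x\Big|\le C_{d,D}\Big(\sum_{\alpha\ne0}|p_\alpha|\Big)^{-1/D}.
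$$

For uniform covariates, the characteristic function of $\boldsymbol\Psi(\mathbf x_1)$ therefore decays polynomially. A sum of some fixed number $N_1$ of independent copies then has a bounded density. The same holds under Assumption I 2, because the covariate law is at most a constant multiple of the uniform law.

Let $\varphi$ be the characteristic function under the actual law. Then $|\varphi|^{2N_1}$ is integrable by Plancherel's theorem. Since $\varphi^{N_1}$ is the transform of a density, $|\varphi|$ is bounded away from one outside any neighborhood of zero. The covariance matrix is nonsingular, so $|\varphi(\boldsymbol\theta)|\le\exp(-\|\boldsymbol\theta\|^2/C)$ near zero. Consequently $\int|\varphi|^N\lesssim N^{-b/2}$ for $N\ge N_0=2N_1$.

By Hölder's inequality, used as in Ball (1986), and a change of variables,

$$
\int\prod_{v=1}^N|\varphi(\mathbf U_v^\top\boldsymbol\theta)|\,d\boldsymbol\theta\le\int|\varphi|^N.
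$$

Fourier inversion completes the proof. $\square$

**Lemma 9.** [Lower bound from collisions] *Fix $l$ and updates $\mathbf f^{(1)},\dots,\mathbf f^{(l-1)}$ satisfying Assumption I 1, and write $\mathbf u_i=\mathbf u_i^{(l)}$. Let $S_j$ be disjoint sets of nodes and $\delta_j\in(0,1]$. Let $\Omega_j$ be subsets of the input cube with $\operatorname{dist}(\Omega_j,\Omega_{j'})>2(\delta_j+\delta_{j'})$ for $j\ne j'$. Suppose each $i\in S_j$ has an event $E_i\subseteq\{\mathbf u_i\in\Omega_j\}$, determined by the covariates, such that*

$$
\Pr(E_i)\gtrsim1,\qquad \sum_{i'\in S_j}\Pr\big(E_i\cap E_{i'}\cap\{|\mathbf u_i-\mathbf u_{i'}|\le\delta_j\}\big)\lesssim\delta_j^{-2\beta}.\tag{A.1}
$$

*Then $nR(G)\gtrsim\sum_j|S_j|\delta_j^{2\beta}$.*

*Proof.* Put $q=2d_{l-1}$. For each $j$, partition $\mathbb R^q$ into a grid of cubes of side $\delta_j$ and retain those meeting $\Omega_j$. Let $N_Q$ count the nodes $i\in S_j$ for which $E_i$ occurs and $\mathbf u_i\in Q$. Let $Q(i)$ be the cube containing $\mathbf u_i$. The Cauchy–Schwarz inequality and (A.1) give

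$$
\mathbb E\sum_Q\frac{N_Q}{N_Q+\delta_j^{-2\beta}}
=\sum_{i\in S_j}\mathbb E\frac{\mathbb I\{E_i\}}{N_{Q(i)}+\delta_j^{-2\beta}}
\ge\sum_{i\in S_j}\frac{\Pr(E_i)^2}{\mathbb E[\mathbb I\{E_i\}N_{Q(i)}]+\delta_j^{-2\beta}}
\gtrsim|S_j|\delta_j^{2\beta}.\tag{A.2}
$$

Divide the cubes into $2^q$ classes by the parities of their grid coordinates. For each $j$, keep the class contributing most to the expectation in (A.2). The open concentric doubles of all kept cubes are disjoint, including across different $j$.

Fix a smooth $\chi$ that equals one on $[-1/2,1/2]^q$ and is supported in $(-1,1)^q$. For a kept cube put $\chi_Q(\mathbf u)=\chi((\mathbf u-\mathbf u_Q)/s_Q)$. If $\omega>0$ is a small constant and $|\theta_Q|\le\omega s_Q^\beta$, then $\sum_Q\theta_Q\chi_Q$ satisfies Assumption I 1, because any two points meet at most two supports.

Use this function as the first component of $\mathbf f^{(l)}$. Let each later layer return $\omega$ times the node's own first coordinate, and set all other components to zero. Then

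$$
\mathbf z=\sum_Q\theta_Q\mathbf v_Q,\qquad \mathbf v_Q=\omega^{L-l}\big(\chi_Q(\mathbf u_i)\big)_{i\in[n]}.
$$

The $\mathbf v_Q$ are orthogonal, and $\|\mathbf v_Q\|^2\gtrsim N_Q$.

Give the $\theta_Q$ independent priors with densities $A_Q^{-1}\cos^2(\pi\theta/(2A_Q))$ on $[-A_Q,A_Q]$, where $A_Q=\omega s_Q^\beta$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the sum of the data and prior Fisher informations. Conditional on the covariates and the other coefficients, every estimator of $\theta_Q$ thus has Bayes squared error at least $(\|\mathbf v_Q\|^2+\pi^2/A_Q^2)^{-1}$. Projecting $\hat{\mathbf z}-\mathbf z$ onto the $\mathbf v_Q$ gives

$$
nR(G)\ge\mathbb E\sum_Q\frac{\|\mathbf v_Q\|^2}{\|\mathbf v_Q\|^2+\pi^2/A_Q^2}\gtrsim\mathbb E\sum_Q\frac{N_Q}{N_Q+s_Q^{-2\beta}}.
$$

Now apply (A.2). $\square$

## B Proof of Theorem 2

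The proof has five steps. Steps 2 and 3 give the upper bound, and Steps 4 and 5 give the lower bound.

### B.1 Step 1: main decomposition

Let $c_\circ$ be a constant power of two that exceeds $\lambda^L\max_l\bar\kappa_l$. We also require $c_\circ\ge4N_0$ for each of the $L$ polynomial maps in Step 5, which depend only on the layer dimensions. Call node $i$ *light* if $c_i<c_\circ$ and *heavy* otherwise.

For a light node, $|B_{2L}(i)|$ is bounded by Assumption I 4. Its *type* is the isomorphism class of the subgraph induced on $B_L(i)$, rooted at $i$. There are boundedly many types. Given $\mathbf f$, the type determines $\mathbf u_i^{(l)}$ as a function of the covariates in that ball. By Lemma 5(b), a node of type $\tau$ therefore has the same cut dimension $\kappa_{\tau,l}$ as the root of the graph $\tau$. Let $m_\tau$ count these nodes.

Every heavy node has $\kappa_{i,l}=\bar\kappa_l$ by Lemma 6. For dyadic $c\ge c_\circ$, let $V_c$ be the set of nodes with degree in $[c,2c)$, and let $m_c=|V_c|$. Whenever $l$ is fixed, we abbreviate

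$$
a=a_l,\qquad \kappa=\bar\kappa_l,\qquad b=\kappa-a\ge1,\qquad H_l(m,c)=(m^\kappa c^{-\beta b})^{1/(2\beta+\kappa)}.
$$

Direct calculation gives

$$
H_l\big(m,m^{2/(2\beta+a)}\big)=m^{a/(2\beta+a)}.\tag{B.1}
$$

The assertion (3.1) is equivalent to

$$
nR(G)\asymp n^{\frac d{2\beta+d}}+\sum_{l,\tau}m_\tau^{\frac{\kappa_{\tau,l}}{2\beta+\kappa_{\tau,l}}}+\sum_l\sum_{c\ge c_\circ}H_l(m_c,c).\tag{B.2}
$$

### B.2 Step 2: reduce the upper bound to covering numbers

We begin with a standard complexity regularization argument (Barron, 1991). Condition on the covariates and put $\boldsymbol\Delta_{\mathbf g}=\mathbf z(\mathbf g)-\mathbf z(\mathbf f)$. Define

$$
W=\sup_{\mathbf g}\big\{2\boldsymbol\epsilon\cdot\boldsymbol\Delta_{\mathbf g}-\tfrac12\|\boldsymbol\Delta_{\mathbf g}\|^2-4\Lambda|\mathbf g|\big\}.
$$

Then $\mathbb Ee^{W/4}\le\sum_{\mathbf g}e^{-\Lambda|\mathbf g|}\le1$, so $\mathbb EW\le0$. By (2.3), every $\mathbf g$ satisfies

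$$
\tfrac12\|\boldsymbol\Delta_{\hat{\mathbf g}}\|^2\le W+\|\boldsymbol\Delta_{\mathbf g}\|^2-2\boldsymbol\epsilon\cdot\boldsymbol\Delta_{\mathbf g}+4\Lambda|\mathbf g|.
$$

Hence

$$
\mathbb E\big[\|\boldsymbol\Delta_{\hat{\mathbf g}}\|^2\mid\mathbf x\big]\lesssim\inf_{\mathbf g}\big\{\|\boldsymbol\Delta_{\mathbf g}\|^2+|\mathbf g|\big\}.\tag{B.3}
$$

Choose resolutions $\delta_{i,l}\in(0,2]$, which may depend on $\mathbf x$ and $\mathbf f$. Let $\mathcal T_l$ contain every dyadic cube $Q$ such that, for some $i$, both $s_Q\ge\delta_{i,l}$ and $\operatorname{dist}(Q,\mathbf u_i^{(l)})\le s_Q$. This collection is a tree. Take $\mathbf g$ from Lemma 7.

Let $e_{i,l}$ be the distance between the layer-$l$ embeddings of node $i$ under $\mathbf g$ and $\mathbf f$. Let $e'_{i,l}\le2$ be the corresponding distance between inputs. Every dyadic cube that contains the input computed by $\mathbf g$ and has side at least $\delta_{i,l}\vee e'_{i,l}$ belongs to $\mathcal T_l$. Lemma 7, the Lipschitz property and $\beta\ge1$ give

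$$
e_{i,l}\lesssim\delta_{i,l}^\beta+e'_{i,l}\le\delta_{i,l}^\beta+e_{i,l-1}+\sum_jP_{ij}e_{j,l-1}.
$$

The column sums of $\mathbf P$ are at most $\lambda$. By Jensen's inequality, $\|\mathbf P\mathbf e\|^2\le\lambda\|\mathbf e\|^2$ for every $\mathbf e$. Since $e_{i,0}=0$, we obtain $\|\boldsymbol\Delta_{\mathbf g}\|^2\lesssim\sum_{i,l}\delta_{i,l}^{2\beta}$.

For each layer, partition the nodes into groups $S$ and use one resolution per group. Only boundedly many dyadic cubes of side $s$ lie within distance $s$ of a set of diameter $s$. The right side of (B.3) is therefore at most a constant times $\sum_l\sum_S\Gamma_l(S)$, where

$$
\Gamma_l(S)=\inf_{0<\delta\le2}\Big\{|S|\delta^{2\beta}+\sum_{\text{dyadic }s\in[\delta,2]}N\big(s,\{\mathbf u_i^{(l)}:i\in S\}\big)\Big\}.
$$

The partitions may also depend on $\mathbf x$ and $\mathbf f$.

### B.3 Step 3: bound the covering numbers

#### Light nodes

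Group the light nodes by type. Lemma 5(a), applied to the graph $\tau$, bounds the covering number of a group by $Cs^{-\kappa_{\tau,l}}$. Taking $\delta=m_\tau^{-1/(2\beta+\kappa_{\tau,l})}$ gives the second term of (B.2).

#### Concentration of neighbor averages

Define recursively

$$
\boldsymbol\phi_0(\mathbf x)=\mathbf x,\qquad \boldsymbol\mu_k=\mathbb E\boldsymbol\phi_k(\mathbf x_1),\qquad \boldsymbol\phi_k(\mathbf x)=\mathbf f^{(k)}(\boldsymbol\phi_{k-1}(\mathbf x),\boldsymbol\mu_{k-1}).
$$

The Lipschitz property gives $|\mathbf h_v^{(k)}-\boldsymbol\phi_k(\mathbf x_v)|\lesssim\sum_{j<k}|\bar{\mathbf h}_v^{(j)}-\boldsymbol\mu_j|$. Thus, for non-isolated $i$,

$$
|\bar{\mathbf h}_i^{(k)}-\boldsymbol\mu_k|\le\Big|\sum_vP_{iv}\big(\boldsymbol\phi_k(\mathbf x_v)-\boldsymbol\mu_k\big)\Big|+C\sum_vP_{iv}\sum_{j<k}|\bar{\mathbf h}_v^{(j)}-\boldsymbol\mu_j|.
$$

Put $p=2\beta+1$. The first term has $L_p$ norm $O(c_i^{-1/2})$ by Hoeffding's inequality. Induction on $k$, Minkowski's inequality and Assumption I 4 then give

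$$
\mathbb EZ_i^p\lesssim c_i^{-p/2},\qquad\text{where } Z_i=\max_{k<L}|\bar{\mathbf h}_i^{(k)}-\boldsymbol\mu_k|\le2.\tag{B.4}
$$

#### Covering at two scales

Fix $\rho\in(0,2]$ and put $\mathcal H_0=[-1,1]^d$. Define

$$
\mathcal U_k=\mathcal H_{k-1}\times\{\mathbf v\in[-1,1]^{d_{k-1}}:|\mathbf v-\boldsymbol\mu_{k-1}|\le\rho\},\qquad \mathcal H_k=\mathbf f^{(k)}(\mathcal U_k).
$$

If $Z_i\le\rho$, then $\mathbf u_i^{(k)}\in\mathcal U_k$. We claim that, for $0<s\le2$,

$$
N(s,\mathcal U_k)\lesssim s^{-a_k}\big(1\vee\tfrac\rho s\big)^{\bar\kappa_k-a_k}.\tag{B.5}
$$

This is immediate for $k=1$. Given the claim for $k$, we bound $N(s,\mathcal H_k)$ in three cases.

- If $d_k\ge\bar\kappa_k$, use the bound (B.5), which passes to Lipschitz images.
- If $a_k\le d_k<\bar\kappa_k$, use it at scale $s\vee\rho$ and subdivide in $\mathbb R^{d_k}$. This gives $Cs^{-a_k}(1\vee\frac\rho s)^{d_k-a_k}$.
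- If $d_k<a_k$, use $Cs^{-d_k}$.

Passing to $\mathcal U_{k+1}$ multiplies the bound by $C(1\vee\frac\rho s)^{d_k}$. The claim follows because $a_{k+1}=\min\{a_k,d_k\}$ and $\bar\kappa_{k+1}=\min\{\bar\kappa_k,d_k\}+d_k$.

#### Heavy nodes

Fix $l$. If a group of $m\ge1$ nodes has $Z_i\le\rho$ throughout, its covering number is $O(s^{-a}+\rho^bs^{-\kappa})$. Choosing $\delta=m^{-1/(2\beta+a)}\vee(\rho^b/m)^{1/(2\beta+\kappa)}$ shows that its $\Gamma_l$ is

$$
O\big(m^{a/(2\beta+a)}+H_l(m,\rho^{-2})\big).\tag{B.6}
$$

Now take any fixed set of $m$ nodes with degrees at least $c$. Split it into $S_0=\{i:\sqrt cZ_i\le1\}$ and $S_j=\{i:2^{j-1}<\sqrt cZ_i\le2^j\}$ for $j\ge1$. By (B.4), $\mathbb E|S_j|\lesssim m2^{-jp}$. Apply (B.6) with $\rho=\min\{2,2^jc^{-1/2}\}$, followed by Jensen's inequality. The series in $j$ converge because $p\kappa>2\beta b$, and we obtain

$$
\mathbb E\sum_j\Gamma_l(S_j)\lesssim m^{a/(2\beta+a)}+H_l(m,c).\tag{B.7}
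$$

Put $c_*=n^{2/(2\beta+a)}$. Apply (B.7) separately to each $V_c$ with $c<c_*$. By (B.1),

$$
m_c^{a/(2\beta+a)}\le H_l(m_c,c)+c^{a/2},
$$

since the first term on the right suffices when $c\le m_c^{2/(2\beta+a)}$ and the second suffices otherwise. The terms $c^{a/2}$ sum to $O(n^{a/(2\beta+a)})$.

Apply (B.7) once more to the union of the remaining classes, whose degrees are at least $c_*$. By (B.1), it contributes $O(n^{a/(2\beta+a)})$. Since $a\le d$, the estimator satisfies the upper bound in (B.2).

### B.4 Step 4: lower bounds for the first two terms

Apply Lemma 9 with $l=1$, the single group $[n]$, sure events $E_i$ and $\delta=n^{-1/(2\beta+d)}$. As $\mathbf u_i^{(1)}$ contains $\mathbf x_i$, the sum in (A.1) is at most $1+Cn\delta^d\lesssim\delta^{-2\beta}$. Hence

$$
nR(G)\gtrsim n^{d/(2\beta+d)}.\tag{B.8}
$$

Next fix $l$ and a type $\tau$ with $m_\tau\ge1$, and write $t=\kappa_{\tau,l}$. Lemma 5(b) provides smooth updates and an interior covariate configuration on $\tau$ at which the derivative of the root's input has a nonzero $t\times t$ minor.

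Consider the map from the covariates to the $t$ input coordinates in this minor, together with the covariate coordinates not in it. By the inverse function theorem, it is a diffeomorphism with Jacobian determinant bounded away from zero on a small open set $O$. For a node $i$ of type $\tau$, identify $B_L(i)$ with $\tau$ and let $E_i$ be the event that its covariates lie in $O$. Then

$$
\Pr(E_i)\gtrsim1,\qquad \sup_{\mathbf v}\Pr\big(E_i\cap\{|\mathbf u_i^{(l)}-\mathbf v|\le\delta\}\big)\lesssim\delta^t.
$$

Choose greedily a set $S$ of nodes of type $\tau$ with disjoint balls $B_L(i)$ and $|S|\gtrsim m_\tau$. The covariates on these balls are independent. With $\delta=|S|^{-1/(2\beta+t)}$, the sum in (A.1) is at most $1+C|S|\delta^t\lesssim\delta^{-2\beta}$. Lemma 9 gives $nR(G)\gtrsim m_\tau^{t/(2\beta+t)}$. There are boundedly many pairs $(l,\tau)$, so this accounts for the second term of (B.2).

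### B.5 Step 5: lower bound for the heavy nodes

Fix $l$. We construct updates, the same for all graphs, under which $\mathbf u_i^{(l)}$ retains $a$ own covariates and $b$ neighbor averages.

#### Construct the updates

Call $\sigma=(k,p)$ a *position* if $0\le k<l$ and $p\in[d_k]$. Write $h_{v,\sigma}$ and $\bar h_{v,\sigma}$ for coordinate $p$ of $\mathbf h_v^{(k)}$ and $\bar{\mathbf h}_v^{(k)}$. Let $I_k$ be the set of positions in layer $k$. Define

$$
\Psi_{k,p}(\mathbf x)=\begin{cases}x_p,&k=0,\\ x_p+x_p^{2k+1},&k\ge1,\ p\le a,\\ x_1^{e(k,p)},&k\ge1,\ p>a,\end{cases}
$$

where the $e(k,p)$ are distinct positive even integers. These polynomials and $1$ are linearly independent.

Put $\mathcal R_0=\emptyset$. For $k\in[l-1]$, choose $\mathcal R_k\subseteq\mathcal R_{k-1}\cup I_{k-1}$ of size $\min\{d_k-a,\,|\mathcal R_{k-1}|+d_{k-1}\}$. Finally put $\mathcal R=\mathcal R_{l-1}\cup I_{l-1}$.

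Unrolling this recursion expresses $a+|\mathcal R|$ as the minimum defining $\bar\kappa_l$, with the term for $m=0$ replaced by $a+\sum_{k<l}d_k$. The replacement has no effect. Either $a=d_0$, or $a=d_m$ for some $m\ge1$ and the term for that $m$ is smaller than both versions. Hence $|\mathcal R|=b$.

Replace each $\mathcal R_k$ by $\mathcal R_k\cap\mathcal R$. This preserves the inclusions and leaves $\mathcal R$ unchanged. Let each $\sigma'\in\mathcal R_k$ be *stored* in its own position $(k,p)$ with $p>a$. We choose the updates so that

$$
h_{v,\sigma}=\begin{cases}\Psi_\sigma(\mathbf x_v)+\bar h_{v,\sigma'},&\text{if }\sigma\text{ stores }\sigma',\\ \Psi_\sigma(\mathbf x_v),&\text{if }\sigma\text{ stores nothing.}\end{cases}\tag{B.9}
$$

Smooth updates can do this. Suppose (B.9) holds in layer $k-1$, as it does in layer zero. Each map $x\mapsto x+x^{2j+1}$ has a smooth inverse on $\mathbb R$, so $\mathbf h_v^{(k-1)}$ smoothly determines the first $a$ covariates of $v$. Subtraction then recovers the averages indexed by $\mathcal R_{k-1}$. Those indexed by $I_{k-1}$ are part of $\mathbf u_v^{(k)}$. These quantities determine (B.9) in layer $k$.

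By the same reasoning, the first $a$ covariates of $i$ and the vector

$$
\mathbf w_i=(\bar h_{i,\sigma})_{\sigma\in\mathcal R}\in\mathbb R^b
$$

are fixed smooth functions of $\mathbf u_i^{(l)}$. Rescale the updates to satisfy Assumption I 1, keeping $\mathbf w_i$ on its original scale. These functions have a Lipschitz constant $A_1\ge1$ on the input cube. We write $\mathbf w_i=\mathbf w(\mathbf u_i^{(l)})$.

#### Distribution of the retained averages

Averaging (B.9) gives, for $\sigma\in\mathcal R$,

$$
w_{i,\sigma}=\sum_vP_{iv}\Psi_\sigma(\mathbf x_v)+\sum_vP_{iv}w_{v,\sigma'}.
$$

The last sum is present only when $\sigma$ stores some $\sigma'$, which then belongs to $\mathcal R$ and to an earlier layer. Iterating along the resulting chain $\sigma_1=\sigma,\sigma_2,\dots$, of length at most $l$, yields

$$
w_{i,\sigma}=\sum_j\sum_v(\mathbf P^j)_{iv}\Psi_{\sigma_j}(\mathbf x_v).\tag{B.10}
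$$

Put $\boldsymbol\Psi=(\Psi_\sigma)_{\sigma\in\mathcal R}$, with positions ordered by layer. Then $\mathbf w_i=\sum_v\mathbf G_{iv}\boldsymbol\Psi(\mathbf x_v)$, where $\mathbf G_{iv}$ is deterministic and lower triangular, with every diagonal entry equal to $P_{iv}$.

Let $i\in V_c$. Row $i$ of $\mathbf P^j$ sums to one and has entries at most $\lambda^{j-1}/c$. By (B.10), the mean $\boldsymbol\mu=\mathbb E\mathbf w_i$ is the same for all heavy nodes, and $\mathbb E|\mathbf w_i-\boldsymbol\mu|^2\lesssim1/c$.

For $v\in\mathcal N(i)$, the matrix $c_i\mathbf G_{iv}$ has determinant one. Conditioning on the covariates outside $\mathcal N(i)$, Lemma 8 shows that $\mathbf w_i$ has density at most $Cc_i^{b}c_i^{-b/2}\lesssim c^{b/2}$. Together with Chebyshev's inequality, this gives a constant $A\ge1$ such that the event $E_i=\{\mathbf u_i^{(l)}\in\Omega_c\}$ has probability at least $1/2$, where

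$$
\Omega_c=\big\{\mathbf u\in[-1,1]^{2d_{l-1}}:A^{-1}c^{-1/2}\le|\mathbf w(\mathbf u)-\boldsymbol\mu|\le Ac^{-1/2}\big\}.
$$

These regions satisfy

$$
\operatorname{dist}(\Omega_c,\Omega_{c'})\ge\frac{c^{-1/2}}{2AA_1}\qquad\text{whenever }c'\ge4A^4c.\tag{B.11}
$$

#### Count the collisions

Assumption I 4 gives

$$
\sum_{i'}|\mathcal N(i)\cap\mathcal N(i')|=\sum_{v\in\mathcal N(i)}c_v\le\lambda c_i^2.
$$

Thus at most $2\lambda c_i$ nodes, including $i$ itself, share more than half of the neighbors of $i$.

For any other $i'$, the set $\mathcal N(i)\setminus(\mathcal N(i')\cup\{i'\})$ has at least $c_i/2-1\ge c_i/4\ge N_0$ elements. For $v$ in this set, $c_i(\mathbf G_{iv}-\mathbf G_{i'v})$ has determinant one. Condition on all other covariates, which include $\mathbf x_i$ and $\mathbf x_{i'}$. By Lemma 8, the conditional density of $\mathbf w_i-\mathbf w_{i'}$ is $O(c^{b/2})$.

If the inputs of $i$ and $i'$ are within $\delta$, then their first $a$ covariates are within $A_1\delta$, and so are $\mathbf w_i$ and $\mathbf w_{i'}$. The first event has probability $O(\delta^a)$, and the second has conditional probability $O(c^{b/2}\delta^b)$. Therefore

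$$
\sum_{i'\in V_c}\Pr\big(|\mathbf u_i^{(l)}-\mathbf u_{i'}^{(l)}|\le\delta\big)\lesssim c+m_cc^{b/2}\delta^\kappa.\tag{B.12}
$$

#### Combine the degree classes

For each nonempty class put $\delta_c=(m_cc^{b/2})^{-1/(2\beta+\kappa)}$, so that

$$
H_l(m_c,c)=m_c\delta_c^{2\beta}=\delta_c^{-\kappa}c^{-b/2}.
$$

First consider the classes with $\delta_c\le c^{-1/2}$. For these, $c\le\delta_c^{-2}\le\delta_c^{-2\beta}$. The right side of (B.12) is thus $O(\delta_c^{-2\beta})$ for every $\delta\le\delta_c$.

Divide these dyadic values of $c$ into boundedly many subsequences whose consecutive ratios are at least $4A^4$. By (B.11), Lemma 9 applies to each subsequence, with groups $V_c$, regions $\Omega_c$ and resolutions $\delta_c/(9AA_1)$. Hence

$$
nR(G)\gtrsim\sum_{c:\ \delta_c\le c^{-1/2}}H_l(m_c,c).
$$

For each remaining class, $H_l(m_c,c)\le\min\{c^{a/2},H_l(n,c)\}$. Sum the first bound over dyadic $c<c_*$ and the second over dyadic $c\ge c_*$. Both series are geometric, and by (B.1) their total is $O(n^{a/(2\beta+a)})$. This is $O(nR(G))$ by (B.8).

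We have established both bounds in (B.2), which proves Theorem 2. $\square$

## C Proofs of Corollaries 3 and 4

### C.1 Proof of Corollary 3

The degrees are bounded, so Assumption I 4 holds and the powers of $c$ in (3.1) are of order one. Each nonzero $n_{l,t,c}$ is of order $n$. Since $\kappa\ge d$, the term with $t=\kappa$ dominates.

For a non-isolated node, $\operatorname{cr}(\{i\},\emptyset)=2$, which gives $\kappa_{i,1}=2d$. At layer two, the cut with $T_1=S$ has value

$$
d\operatorname{cr}(S,\emptyset)+d_1\big(\mathbb I\{i\notin S\}+\mathbb I\{\mathcal N(i)\not\subseteq S\}\big).
$$

Note that $\operatorname{cr}(S,\emptyset)$ is nondecreasing in $S$.

- If both indicators equal one, the smallest value is $2d_1$, attained at $S=\emptyset$.
- If exactly one does, $S$ contains a non-isolated node. The smallest value is $2d+d_1$, attained at $S=\{i\}$.
- If neither does, the smallest value is $d(1+c_i+r_i)$, attained at $S=B_1(i)$.

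This proves (4.1). $\square$

### C.2 Proof of Corollary 4

By Lemma 6, $\kappa_{i,l}=\bar\kappa_l$ for all $i$ and $l$. Only boundedly many degree classes are nonempty, so (3.1) reduces to (4.2).

If $c\gtrsim n^{2/(2\beta+d)}$, then $a_l\le d$ implies $nc^{(\bar\kappa_l-a_l)/2}\gtrsim n^{(2\beta+\bar\kappa_l)/(2\beta+d)}$. The first term of (4.2) therefore dominates. Conversely, the term with $l=1$ is $(nc^{d/2})^{-2\beta/(2\beta+2d)}$. It is $O(n^{-2\beta/(2\beta+d)})$ only if $c\gtrsim n^{2/(2\beta+d)}$. $\square$
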